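# Total Stability of SVMs Beyond the Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Christmann bounded the distance between two support vector machines (SVMs) by the distances between their probability measures, regularization parameters and kernels. The first two distances enter linearly, the third through its square root. We show that the square root is needed only for the drift, that is, the conditional mean, of the kernel perturbation. The resulting inequality contains their theorem and holds for every convex and Lipschitz continuous loss, all distributions and non-nested function spaces. For kernels depending smoothly on $m$ hyperparameters, we also prove a fully linear bound at all but a fraction $\eta$ of the hyperparameters, with a constant of the optimal order $\sqrt{m/\eta}$. If the hyperparameters are estimated from the $n$ training points, for example by sample means, the root mean square effect of replacing one point is of the optimal order $n^{-3/4}$, where the earlier bound gives $n^{-1/2}$. For localized SVMs, we remove the square root from the dependence on the regionalization.

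## 1 Introduction

Consider the problem of predicting an output in a closed set $\mathcal Y\subseteq\mathbb R$ from an input in a complete and separable metric space $\mathcal X$. The pair of input and output follows a Borel probability measure $P$, whose marginal on $\mathcal X$ we denote by $P^X$. Predictions are assessed by a measurable *loss function* $L:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$. Throughout, $L$ is convex and Lipschitz continuous in its last argument, with Lipschitz constant $|L|_1>0$. This covers non-differentiable losses such as the hinge and the pinball loss.

We call a kernel $k$ on $\mathcal X$ *admissible* if it is measurable and bounded and its reproducing kernel Hilbert space (RKHS) $H$ is separable. With the shifted loss $L^\star(x,y,t):=L(x,y,t)-L(x,y,0)$ and $\lambda>0$, the *SVM* is

$$
f_{P,\lambda,k}:=\arg\min_{f\in H}\ \mathcal R_P(f)+\lambda\|f\|_H^2,\qquad \mathcal R_P(f):=\int L^\star(x,y,f(x))\,dP(x,y).
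$$

It exists and is unique for every $P$ (Christmann et al., 2009). We write $\|\cdot\|_\infty$ for the ordinary supremum norm, $\|\nu\|_{tv}$ for the total mass of $|\nu|$, and $|\cdot|$ for the Euclidean norm.

*Total stability* concerns the effect of changing all three entries of $(P,\lambda,k)$ at once. Christmann et al. (2018, Theorem 2.7) obtained a bound that is linear in all three changes, provided that the loss has a Lipschitz continuous derivative and the regularization parameters exceed a threshold. Their Theorem 2.10 allows small regularization parameters and many non-differentiable losses, but it requires nested RKHSs and measures the kernel difference in an RKHS norm.

Köhler and Christmann (2022, Theorem 2.1) removed these restrictions. For admissible kernels with $k_i(x,x)\le\kappa^2$ and for $\tau:=\min\{\lambda_1,\lambda_2\}$, they proved

$$
\|f_{P_1,\lambda_1,k_1}-f_{P_2,\lambda_2,k_2}\|_\infty\le\frac{|L|_1}{\tau}\Big(\kappa^2\|P_1-P_2\|_{tv}+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\frac12\|k_1-k_2\|_\infty+\kappa\sqrt{\|k_1-k_2\|_\infty}\Big). \tag{1.1}
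$$

Our comparisons and theorem numbers refer to the arXiv version of their article. See also the thesis of Köhler (2025). Fractional powers of the kernel error also occur in the bounds for the hinge loss by Cortes et al. (2010) and Sutherland and Schneider (2015). In another direction, Eckstein et al. (2023) treat Wasserstein perturbations of $P$ for the least squares loss.

The square root in (1.1) is costly. Replacing one of $n$ observations moves an SVM with a fixed kernel by $\mathcal O(n^{-1})$ (Bousquet and Elisseeff, 2002). If the kernel is estimated from the data and also moves by $\mathcal O(n^{-1})$, then (1.1) only gives $\mathcal O(n^{-1/2})$. For a worst-case pair of kernels the square root cannot be deleted, as Proposition 2.6 will confirm. Our main finding is that such pairs are necessarily rare, whatever the loss and the distribution.

Several ingredients of our proofs are known.

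- Combining the averaged kernel $(k_1+k_2)/2$ with the monotonicity of subdifferentials is due to Köhler and Christmann (2022).
- Symmetrization by exchangeable pairs goes back to Stein (1986).
- Convexity of the optimal regularized risk in the kernel is a basic fact of kernel learning (Lanckriet et al., 2004; Micchelli and Pontil, 2005). Giesen et al. (2012) used such curvature in one parameter to approximate solution paths to objective accuracy $\varepsilon$ by $\mathcal O(\varepsilon^{-1/2})$ points. This is the closest precursor of Corollary 2.2 known to us.
- Estimating contact sets by sliding paraboloids comes from elliptic regularity theory (Caffarelli and Cabré, 1995; Savin, 2007). Azagra et al. (2023) give a related argument for convex functions.

Section 2 contains the results on SVMs and Section 3 those on localized SVMs. Section 4 is a short discussion. The proofs are in the appendices.

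## 2 Total stability of SVMs

### 2.1 Arbitrary kernels

To distinguish typical from worst-case perturbations, we allow the two triples to be drawn at random. Let $\mathcal S$ be a Polish space. We call $(P_s,\lambda_s,k_s)_{s\in\mathcal S}$ a *measurable family* if $s\mapsto P_s$ is a Markov kernel, the maps $s\mapsto\lambda_s$ and $(s,x,x')\mapsto k_s(x,x')$ are measurable, and each $k_s$ is admissible. We abbreviate $f_s:=f_{P_s,\lambda_s,k_s}$ and $\operatorname{rms}(Z):=(\mathbb E|Z|^2)^{1/2}$.

A random pair $(S_1,S_2)$ in $\mathcal S^2$ is *exchangeable* if it has the same distribution as $(S_2,S_1)$. Any random pair can be made exchangeable by swapping its entries with probability $1/2$, which changes none of the distances between them. The *drift* of the kernel is

$$
\Gamma_s(x,x'):=\mathbb E\big[k_{S_2}(x,x')-k_{S_1}(x,x')\,\big|\,S_1=s\big],
$$

computed with a fixed regular conditional distribution.

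**Theorem 2.1.** *Let $(P_s,\lambda_s,k_s)_{s\in\mathcal S}$ be a measurable family with $\lambda_s\ge\tau>0$ and $k_s(x,x)\le\kappa^2$ for all $s$ and $x$. Let $(S_1,S_2)$ be exchangeable, and put*

$$
\delta:=\operatorname{rms}\Big(\Big\|\frac{\tau P_{S_1}}{\lambda_{S_1}}-\frac{\tau P_{S_2}}{\lambda_{S_2}}\Big\|_{tv}\Big),\qquad
\varepsilon:=\operatorname{rms}\big(\|k_{S_1}-k_{S_2}\|_\infty\big),\qquad
\beta:=\mathbb E\,\|\Gamma_{S_1}\|_{L_1(P^X_{S_1}\otimes P^X_{S_1})}.
$$

*Then*

$$
\operatorname{rms}\big(\|f_{S_1}-f_{S_2}\|_\infty\big)\le\frac{|L|_1}{2\tau}\Big(\kappa^2\delta+\varepsilon+\kappa\sqrt{\delta\varepsilon+\beta}\Big)\le\frac{|L|_1}{2\tau}\Big(\frac32\kappa^2\delta+\frac32\varepsilon+\kappa\sqrt\beta\Big). \tag{2.1}
$$

The quantity $\delta$ combines the changes in $P$ and $\lambda$. For $\lambda_1,\lambda_2\ge\tau$, the triangle inequality gives

$$
\Big\|\frac{\tau P_1}{\lambda_1}-\frac{\tau P_2}{\lambda_2}\Big\|_{tv}\le\min\Big\{2,\ \|P_1-P_2\|_{tv}+\frac{|\lambda_1-\lambda_2|}{\tau}\Big\}. \tag{2.2}
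$$

Thus the term $\sqrt\varepsilon$ of (1.1) has been replaced by $\sqrt\beta$. Jensen's inequality always gives $\beta\le\varepsilon$, and we will meet several situations in which $\beta$ is of order $\varepsilon^2$ or $\varepsilon^{3/2}$.

The first of them is deterministic and has exactly the assumptions of (1.1). Join two triples by setting, for $t\in[0,1]$,

$$
\frac1{\lambda^{(t)}}:=\frac{1-t}{\lambda_1}+\frac t{\lambda_2},\qquad
\frac{P^{(t)}}{\lambda^{(t)}}:=(1-t)\frac{P_1}{\lambda_1}+t\frac{P_2}{\lambda_2},\qquad
k^{(t)}:=(1-t)k_1+tk_2,
$$

and let $f^{(t)}$ be the corresponding SVM.

**Corollary 2.2.** *Let $P_1,P_2$ be probability measures, let $\lambda_1,\lambda_2>0$ and $\tau:=\min\{\lambda_1,\lambda_2\}$, and let $k_1,k_2$ be admissible with $k_i(x,x)\le\kappa^2$. For every $N\in\mathbb N$, the increments $u_j:=\|f^{(j/N)}-f^{((j-1)/N)}\|_\infty$ satisfy*

$$
\sum_{j=1}^Nu_j\le\Big(N\sum_{j=1}^Nu_j^2\Big)^{1/2}\le\frac{|L|_1}{2\tau}\Big(\kappa^2\|P_1-P_2\|_{tv}+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\|k_1-k_2\|_\infty+\kappa\sqrt{3\|k_1-k_2\|_\infty}\Big).
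$$

The case $N=1$ is (1.1) with three of its four constants reduced and the fourth unchanged. Moreover, the right hand side does not depend on $N$. It therefore bounds the length of the whole curve $t\mapsto f^{(t)}$, not only the distance between its endpoints. The mean increment is $\mathcal O(1/N)$, whereas (1.1) gives $\mathcal O(1/\sqrt N)$.

### 2.2 Kernels depending on hyperparameters

We now consider families $(k_\theta)_{\theta\in\Theta}$ satisfying the following condition.

**(K)** The set $\Theta\subseteq\mathbb R^m$ is closed and convex with non-empty interior. Each $k_\theta$ is admissible with $k_\theta(x,x)\le\kappa^2$. The maps $\theta\mapsto k_\theta(x,x')$ are differentiable, and there are $A>0$ and $B\ge0$ such that, for all $x,x',\theta,\theta'$,

$$
|\nabla k_\theta(x,x')|\le A,\qquad|\nabla k_\theta(x,x')-\nabla k_{\theta'}(x,x')|\le B|\theta-\theta'|.
$$

One example is $\sum_j\theta_jk_j$ with $\theta\in[0,1]^m$ and arbitrary admissible $k_j$. Another is $\exp(-|g_\theta(x)-g_\theta(x')|^2)$, where $g_\theta:\mathcal X\to\mathbb R^d$ is measurable with uniformly bounded first and second derivatives in $\theta$. The RKHSs need not be nested.

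Under (K), inequality (1.1) yields a term $\sqrt{|\theta_1-\theta_2|}$. Our second main result removes this square root for most $\theta_1$, simultaneously for all competing triples.

**Theorem 2.3.** *Assume (K), and let $\Theta$ be compact and contain a ball of radius $r>0$. For every $P_1$, every $\lambda_1>0$ and every $\eta\in(0,1)$, there is a compact set $G\subseteq\Theta$ with $\operatorname{vol}(G)\ge(1-\eta)\operatorname{vol}(\Theta)$ and the following property. For all $\theta_1\in G$, all $\theta_2\in\Theta$, all $P_2$ and all $\lambda_2>0$, with $\tau:=\min\{\lambda_1,\lambda_2\}$,*

$$
\|f_{P_1,\lambda_1,k_{\theta_1}}-f_{P_2,\lambda_2,k_{\theta_2}}\|_\infty\le\frac{|L|_1}{2\tau}\Big(\kappa^2\|P_1-P_2\|_{tv}+\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\Lambda\,|\theta_1-\theta_2|\Big), \tag{2.3}
$$

*where*

$$
\Lambda:=A+\kappa\sqrt{\frac{m(B+A/r)}{2\eta}}.
$$

Letting $\eta\to0$ shows that a linear total stability bound holds at almost every $\theta_1$. If the same small noise is added to both hyperparameters, the exceptional set and the factor $m$ disappear.

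**Corollary 2.4.** *Assume (K). Let $\xi$ be a random vector whose density $\rho$ satisfies $\int|\rho(z)-\rho(z-w)|\,dz\le2|w|/\sigma$ for some $\sigma>0$ and all $w\in\mathbb R^m$. Let $\theta_1+\xi$ and $\theta_2+\xi$ lie in $\Theta$ almost surely. Then, for all $P_1,P_2$ and $\lambda_1,\lambda_2>0$,*

$$
\operatorname{rms}\big(\|f_{P_1,\lambda_1,k_{\theta_1+\xi}}-f_{P_2,\lambda_2,k_{\theta_2+\xi}}\|_\infty\big)
$$

*is at most the right hand side of (2.3) with $\Lambda:=A+\kappa\sqrt{A/\sigma+B/2}$.*

The condition on $\rho$ holds for $\mathcal N(0,\sigma^2I_m)$ and, if $m=1$, for the uniform distribution on an interval of length $\sigma$. In contrast to stabilization by ensembling (cf. Barber and Samworth, 2026), the predictors are not averaged: the expectation is outside the norm.

A hyperparameter computed from the training data may fall outside $G$, since $G$ depends on the same data. Theorem 2.1 still applies. Let $D=(Z_1,\dots,Z_n)$ be an i.i.d. sample in $\mathcal X\times\mathcal Y$, and obtain $D'$ by replacing a uniformly chosen entry by an independent copy. Let $\hat\theta(D)\in\Theta$ be square integrable and $\hat\lambda(D)\ge\tau>0$ be measurable. Write $f_D$ for the SVM based on the empirical measure of $D$, on $\hat\lambda(D)$ and on $k_{\hat\theta(D)}$.

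Let $\Delta_ig:=g-\mathbb E[g\mid(Z_j)_{j\ne i}]$ denote the operators of the decomposition of Efron and Stein (1981). We assume the following for some $\gamma\ge0$.

**(D)** For all $i$ and all $j\ne i$,

$$
\operatorname{rms}(\Delta_i\hat\theta)\le\frac\gamma n,\qquad\operatorname{rms}(\Delta_i\Delta_j\hat\theta)\le\frac{\gamma}{n^{3/2}},\qquad\operatorname{rms}\big(\hat\lambda(D)-\hat\lambda(D')\big)\le\frac{\gamma\tau}{n}.
$$

The conditions on $\hat\theta$ hold, with $\gamma$ independent of $n$, for sample means and U-statistics of fixed order with square integrable summands. Indeed, $\Delta_i$ and $\Delta_i\Delta_j$ annihilate all but a fraction $\mathcal O(n^{-1})$ and $\mathcal O(n^{-2})$ of the summands, respectively.

**Theorem 2.5.** *Under (K) and (D), with $C_0:=2\kappa^2(2+\gamma)+3A\gamma+\kappa\gamma\sqrt B$,*

$$
\operatorname{rms}\big(\|f_D-f_{D'}\|_\infty\big)\le\frac{|L|_1}{2\tau}\Big(\frac{\kappa\sqrt{2A\gamma}}{n^{3/4}}+\frac{C_0}n\Big).
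$$

As bounds that hold uniformly over all distributions, Theorems 2.3 and 2.5 have the best possible order.

**Proposition 2.6.** *Let $\mathcal X=[-1,1]^4$, $\mathcal Y=\mathbb R$, $L(x,y,t)=|y-t|$ and $\lambda>0$.*

*(i) For each $m$, there is a family on the closed unit ball $\Theta\subseteq\mathbb R^m$ that satisfies (K) with $\kappa^2=5$, $A=8$, $B=16$ and has the following property. For every $\eta\in(0,1/4]$, there are a distribution $P$ and a set $W\subseteq\Theta$ with $\operatorname{vol}(W)>\eta\operatorname{vol}(\Theta)$ such that each $\theta_1\in W$ admits a $\theta_2\in\Theta$ with*

$$
|\theta_1-\theta_2|\le\frac{4\eta}m\qquad\text{and}\qquad\|f_{P,\lambda,k_{\theta_1}}-f_{P,\lambda,k_{\theta_2}}\|_\infty\ge\frac1{6\lambda}\sqrt{\frac\eta m}.
$$

*(ii) There is a family on $\Theta=[-1,1]$ that satisfies (K) with $\kappa^2=5$, $A=4$, $B=2$ and has the following property. Let $\hat\lambda\equiv\lambda$ and let $\hat\theta$ be the sample mean of the fourth input coordinate, so that (D) holds with $\gamma=1$. For every $n\ge36$, there is a distribution under which*

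$$
\|f_D-f_{D'}\|_\infty\ge\frac1{14\lambda\,n^{3/4}}\qquad\text{with probability at least }\tfrac19.
$$

In (i), every set $G$ of relative volume at least $1-\eta$ meets $W$, so (2.3) forces $\Lambda\ge\sqrt{m/\eta}/12$. Letting $\eta\to0$ also confirms that the square root in (1.1) is needed in the worst case. In (ii), we have $\delta,\varepsilon=\mathcal O(n^{-1})$ and $\beta=\mathcal O(n^{-3/2})$ by the proof of Theorem 2.5. Hence $\sqrt\beta$ in (2.1) cannot be replaced by a higher power of $\beta$.

## 3 Total stability of localized SVMs

A localized SVM is assembled from SVMs trained on measurable regions $U\subseteq\mathcal X$. If $P_i^X(U)>0$, write $P_{i,U}:=P_i(\,\cdot\mid U\times\mathcal Y)$. We extend kernels on $U$ by zero to $\mathcal X\times\mathcal X$. This extends the functions in the RKHS by zero and preserves their norms (Meister and Steinwart, 2016, Lemma 2). Local SVMs can therefore be regarded as SVMs on $\mathcal X$.

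### 3.1 A common regionalization

Suppose that two localized SVMs $g_i=\sum_{j=1}^Jw_jf_{i,j}$, $i=1,2$, use the same, possibly overlapping, regions and the same non-negative weight functions summing to one. As Köhler and Christmann (2022) observed,

$$
\|g_1-g_2\|_\infty\le\max_j\|f_{1,j}-f_{2,j}\|_\infty.
$$

If each local kernel family satisfies the assumptions of Theorem 2.3, the maximum of the linear bounds (2.3) therefore bounds $\|g_1-g_2\|_\infty$. This holds whenever the hyperparameters of $g_1$ lie in a product set $G_1\times\dots\times G_J$ of relative volume at least $(1-\eta)^J$.

### 3.2 Two different regionalizations

For $i=1,2$, let $\mathcal U_i$ be a finite measurable partition of $\mathcal X$ into sets of positive $P_i^X$-measure. For $U\in\mathcal U_i$, let $\lambda_{i,U}>0$ and let $k_{i,U}$ be an admissible kernel on $U$ with $k_{i,U}(x,x)\le\kappa_{i,U}^2$. The localized SVM $g_i$ equals $f_{P_{i,U},\lambda_{i,U},k_{i,U}}$ on $U$.

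A *cell* is a set $C=U\cap V$ with $U\in\mathcal U_1$, $V\in\mathcal U_2$ and $P_1^X(C)>0$. For a cell and $p\in[1,\infty)$, put

$$
\kappa_C:=\max\{\kappa_{1,U},\kappa_{2,V}\},\qquad\tau_C:=\min\{\lambda_{1,U},\lambda_{2,V}\},\qquad\varepsilon_C:=\|k_{1,U}-k_{2,V}\|_{L_p(P^X_{1,C}\otimes P^X_{1,C})},
$$

$$
\rho_C:=\max\{P_1^X(U),P_1^X(V)\},\qquad q_C:=P_1^X(C)/\rho_C.
$$

**Theorem 3.1.** *For every $p\in[1,\infty)$,*

$$
\|g_1-g_2\|_{L_p(P_1^X)}\le\Big(\sum_CP_1^X(C)\,M_C^p\Big)^{1/p},
$$

*where the sum runs over all cells and*

$$
M_C:=\frac{|L|_1\kappa_{2,V}^2}{2\lambda_{2,V}}\|P_{1,V}-P_{2,V}\|_{tv}+\frac{|L|_1}{2\tau_C}\Big(\frac{\kappa_C^2}{\tau_C}|\lambda_{1,U}-\lambda_{2,V}|+\varepsilon_C+\kappa_C\sqrt{\varepsilon_C}+2\kappa_C^2(1-q_C)\Big).
$$

Theorem 3.4 of Köhler and Christmann (2022) covers only $p=1$, and it requires every non-empty intersection $U\cap V$ to have positive mass under both measures. In their bound, the change of regionalization contributes $|L|_1\rho_C\kappa_C^2/\tau_C$ per cell, times a quantity that is at least $\sqrt{q_C(1-q_C)}$. For $p=1$, Theorem 3.1 replaces this quantity by $q_C(1-q_C)$ and increases no other term.

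The resulting order is optimal. Let $X$ be uniform on $[-1,1]$ and $Y=\operatorname{sign}(X)$. On every region, use the absolute loss, the kernel $k\equiv1$ and $\lambda=1/4$. Split the interval once at $0$ and once at $t\in(0,1/3]$. In both cases the local SVMs are $-1$ on the left and $1$ on the right, so $\|g_1-g_2\|_{L_p}=2(t/2)^{1/p}$. Theorem 3.1 gives a bound of at most $4(t^p+t/2)^{1/p}$. For $p=1$ this is of order $t$, while the earlier bound is of order $\sqrt t$.

## 4 Discussion

For non-smooth losses, the square root in (1.1) is attained, but only by exceptional perturbations. Linear stability holds on average along segments, at almost every hyperparameter of a smooth family, and in mean square at every hyperparameter after a small randomization. Hyperparameters estimated from the training data lead to the intermediate rate $n^{-3/4}$. The square root in the dependence on the regionalization is not needed at all.

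We do not claim that the numerical constants are optimal. The set $G$ in Theorem 2.3 depends on the loss, the distribution and the regularization parameter, and we give no efficient test for membership in it. It would also be interesting to treat hyperparameters selected by cross-validation, which need not satisfy (D).

## A Auxiliary results

For a bounded measurable function $g$ on $\mathcal X\times\mathcal X$ and finite signed measures $\mu,\nu$ on $\mathcal X$, write

$$
g\mu:=\int g(\cdot,x)\,d\mu(x),\qquad g[\mu,\nu]:=\iint g\,d\mu\,d\nu.
$$

If $k$ is admissible, then $k\mu$ is a Bochner integral in $H$, and $\langle f,k\mu\rangle_H=\int f\,d\mu$ for $f\in H$. In particular, $k[\mu,\mu]=\|k\mu\|_H^2\ge0$.

**Theorem A.1** (Christmann et al., 2009, Theorem 7). *Let $k$ be admissible, $\lambda>0$ and $f:=f_{P,\lambda,k}$. There is a measurable $h:\mathcal X\times\mathcal Y\to[-|L|_1,|L|_1]$ such that $h(x,y)$ is a subgradient of $L^\star(x,y,\cdot)$ at $f(x)$ for all $(x,y)$, and*

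$$
f=-\frac1{2\lambda}\int h(x,y)\,k(\cdot,x)\,dP(x,y).
$$

We call $\mu(E):=-\frac1{2\lambda}\int_{E\times\mathcal Y}h\,dP$ a *representing measure* of $f$. It satisfies

$$
f=k\mu,\qquad|\mu|\le\frac{|L|_1}{2\lambda}P^X. \tag{A.1}
$$

The first lemma keeps track of the sign of the term that produces the square root in (1.1). This is what later allows cancellation.

**Lemma A.2.** *For $i=1,2$, let $k_i$ be admissible with $k_i(x,x)\le\kappa^2$, let $\lambda_i\ge\tau>0$, and let $\mu_i$ be a representing measure of $f_i:=f_{P_i,\lambda_i,k_i}$. Put*

$$
c:=\frac{|L|_1}{2\tau},\quad Q_i:=\frac{\tau P_i}{\lambda_i},\quad\bar k:=\frac{k_1+k_2}2,\quad\nu:=\mu_1-\mu_2,\quad a:=\bar k[\nu,\nu]^{1/2},\quad u:=\|f_1-f_2\|_\infty.
$$

*Then*

$$
u\le\kappa a+c\|k_1-k_2\|_\infty, \tag{A.2}
$$

$$
a^2\le c\,u\,\|Q_1-Q_2\|_{tv}+\tfrac12(k_2-k_1)[\mu_1,\mu_1]+\tfrac12(k_1-k_2)[\mu_2,\mu_2]. \tag{A.3}
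$$

*If $k_1=k_2$, then*

$$
u\le\frac{|L|_1\kappa^2}2\Big\|\frac{P_1}{\lambda_1}-\frac{P_2}{\lambda_2}\Big\|_{tv}. \tag{A.4}
$$

*If $P_1=P_2=P$ and $\lambda_1=\lambda_2$, then, for $p\in[1,\infty)$ and $\varepsilon_p:=\|k_1-k_2\|_{L_p(P^X\otimes P^X)}$,*

$$
\|f_1-f_2\|_{L_p(P^X)}\le c\big(\varepsilon_p+\kappa\sqrt{\varepsilon_p}\big). \tag{A.5}
$$

*Proof.* With $\bar\mu:=(\mu_1+\mu_2)/2$, we obtain from (A.1)

$$
f_1-f_2=\bar k\nu+(k_1-k_2)\bar\mu. \tag{A.6}
$$

The form $\bar k[\cdot,\cdot]$ is positive semidefinite. The Cauchy–Schwarz inequality, applied to $\nu$ and a Dirac measure, gives $\|\bar k\nu\|_\infty\le\kappa a$. Since $\|\bar\mu\|_{tv}\le c$, this proves (A.2).

Integrating (A.6) with respect to $\nu$ and using the symmetry of $k_1-k_2$ yields

$$
\int(f_1-f_2)\,d\nu=a^2+\tfrac12(k_1-k_2)[\mu_1,\mu_1]-\tfrac12(k_1-k_2)[\mu_2,\mu_2].
$$

On the other hand, let $Q:=Q_1\wedge Q_2$ be the minimum of the two measures, and let $h_i$ be the function defining $\mu_i$. Then

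$$
2\tau\int(f_1-f_2)\,d\nu=-\int(f_1-f_2)(h_1-h_2)\,dQ-\int(f_1-f_2)h_1\,d(Q_1-Q)+\int(f_1-f_2)h_2\,d(Q_2-Q).
$$

Subdifferentials of convex functions are monotone, so $(f_1-f_2)(h_1-h_2)\ge0$ pointwise. The masses of the non-negative measures $Q_1-Q$ and $Q_2-Q$ add up to $\|Q_1-Q_2\|_{tv}$. The right hand side is therefore at most $|L|_1u\|Q_1-Q_2\|_{tv}$, which proves (A.3).

If $k_1=k_2$, then (A.2) and (A.3) give $u^2\le\kappa^2a^2\le\kappa^2cu\|Q_1-Q_2\|_{tv}$, and (A.4) follows.

In the last case we have $Q_1=Q_2$ and $|\mu_i|\le cP^X$. Hence (A.3) gives $a^2\le c^2\varepsilon_1\le c^2\varepsilon_p$, and Jensen's inequality gives $\|(k_1-k_2)\bar\mu\|_{L_p(P^X)}\le c\varepsilon_p$. Now (A.5) follows from (A.6). ∎

The next lemma settles all questions of measurability.

**Lemma A.3.** *Consider a family as in Theorem 2.1. For $j\in\mathbb N$, let $f_s^j$ be the SVM for $(P_s,\lambda_s,k_s)$ and the loss $L_j(x,y,t):=j\int_0^{1/j}L(x,y,t+v)\,dv$. Then $L_j$ is convex and differentiable in $t$ with $|L_j|_1\le|L|_1$, and*

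$$
\sup_s\|f_s^j-f_s\|_\infty\le\kappa\sqrt{|L|_1/(j\tau)}.
$$

*Moreover, $f_s^j(x)$ and $f_s(x)$ are jointly measurable in $(s,x)$.*

*Proof.* Averaging preserves convexity and the Lipschitz bound. The derivative

$$
L_j'(x,y,t)=j\big(L(x,y,t+1/j)-L(x,y,t)\big)
$$

is $2j|L|_1$-Lipschitz in $t$, and $|L_j^\star-L^\star|\le|L|_1/j$.

Let $F$ and $F_j$ be the regularized risks for $L^\star$ and $L_j^\star$ on the RKHS $H_s$ of $k_s$. By strong convexity,

$$
2\lambda_s\|f_s^j-f_s\|_{H_s}^2\le F(f_s^j)-F(f_s)+F_j(f_s)-F_j(f_s^j)\le2|L|_1/j.
$$

Since $\|\cdot\|_\infty\le\kappa\|\cdot\|_{H_s}$, the uniform estimate follows.

The strongly convex functional $F_j$ has the gradient

$$
g\mapsto2\lambda_sg+\int L_j'(x,y,g(x))\,k_s(\cdot,x)\,dP_s(x,y),
$$

which is Lipschitz continuous with constant $2\lambda_s+2j|L|_1\kappa^2$. Gradient descent started at $0$, with the reciprocal of this constant as step size, therefore converges to $f_s^j$ in $H_s$ and hence pointwise. By induction, every iterate is jointly measurable in $(s,x)$. So are the limits $f_s^j(x)$ and $f_s(x)$. ∎

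Suprema over a Polish space of jointly Borel functions are universally measurable, and total variation norms can be computed on a countable generating algebra. All expectations in Section 2 are thus well defined on the completed probability space.

The remaining two lemmas prepare the proof of Theorem 2.3. The first is a quantitative form of the convexity of the optimal value in the kernel.

**Lemma A.4.** *Fix $P$ and $\lambda>0$. For admissible $k$, put $J(k):=\lambda^{-1}\mathcal R_P(f_{P,\lambda,k})+\|f_{P,\lambda,k}\|_H^2$. Let $k_1,k_2$ be admissible, $f_i:=f_{P,\lambda,k_i}$, and let $\mu_1$ be a representing measure of $f_1$. Then*

$$
\|f_2-k_2\mu_1\|_{H_2}^2\le J(k_2)-J(k_1)+(k_2-k_1)[\mu_1,\mu_1].
$$

*Proof.* The subgradient inequality gives

$$
\frac{\mathcal R_P(f_2)-\mathcal R_P(f_1)}\lambda\ge-2\int(f_2-f_1)\,d\mu_1=-2\langle f_2,k_2\mu_1\rangle_{H_2}+2k_1[\mu_1,\mu_1].
$$

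Since $\|f_1\|_{H_1}^2=k_1[\mu_1,\mu_1]$, it follows that

$$
J(k_2)-J(k_1)\ge\|f_2\|_{H_2}^2-2\langle f_2,k_2\mu_1\rangle_{H_2}+k_1[\mu_1,\mu_1]=\|f_2-k_2\mu_1\|_{H_2}^2-(k_2-k_1)[\mu_1,\mu_1].\qquad∎
$$

**Lemma A.5.** *Let $\Theta\subseteq\mathbb R^m$ be compact and convex and contain a ball of radius $r>0$. Let $A>0$ and $B\ge0$. Suppose that $v:\Theta\to\mathbb R$ and $\varphi:\Theta\to\mathbb R^m$ satisfy $|\varphi|\le A$ and*

$$
b(\theta,w):=v(w)-v(\theta)-\langle\varphi(\theta),w-\theta\rangle\ge-\tfrac B2|w-\theta|^2\qquad\text{for all }\theta,w\in\Theta. \tag{A.7}
$$

*Then, for $R>A/r$, the set*

$$
G_0:=\big\{\theta\in\Theta:\ b(\theta,w)\le\tfrac R2|w-\theta|^2\text{ for all }w\in\Theta\big\}
$$

*has outer Lebesgue measure at least $\big(1-\frac{B+A/r}{B+R}\big)^m\operatorname{vol}(\Theta)$.*

*Proof.* Applying (A.7) in both orders shows that $v$ is continuous. Let $\theta_0$ be the center of the ball, and put

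$$
t:=\frac A{Rr},\qquad Z:=(1-t)\Theta+t\theta_0.
$$

By convexity, $\Theta$ contains the closed ball of radius $tr=A/R$ around each point of $Z$.

For $z\in Z$, choose a maximizer $\theta=\theta(z)$ of $v-\frac R2|\cdot-z|^2$ over $\Theta$. Maximality means that

$$
v(w)-v(\theta)\le R\langle\theta-z,w-\theta\rangle+\tfrac R2|w-\theta|^2\qquad\text{for all }w\in\Theta. \tag{A.8}
$$

Compare (A.7) and (A.8) at the points $\theta+s(w-\theta)$, divide by $s$ and let $s\downarrow0$. This gives

$$
\langle\varphi(\theta)-R(\theta-z),w-\theta\rangle\le0\qquad\text{for all }w\in\Theta.
$$

For $w=z+\varphi(\theta)/R\in\Theta$, the left hand side equals $|\varphi(\theta)-R(\theta-z)|^2/R$. Hence $\varphi(\theta)=R(\theta-z)$. Consequently $|\theta(z)-z|\le A/R$, and $\theta(z)\in G_0$ by (A.8).

Now put $M:=1+B/R$ and $\psi(w):=\frac12|w|^2-v(w)/R$, and define

$$
T_z(w):=\psi(w)-\psi(\theta(z))-\langle z,w-\theta(z)\rangle=\tfrac12|w-\theta(z)|^2-\tfrac1Rb(\theta(z),w).
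$$

By (A.7) and (A.8), we have $0\le T_z(w)\le\frac M2|w-\theta(z)|^2$ for $w\in\Theta$. Let $z_1,z_2\in Z$ and $\theta_i:=\theta(z_i)$. The point

$$
w:=\theta_2+\frac{z_1-z_2}M=\Big(1-\frac1M\Big)\theta_2+\frac1M\big(z_1+(\theta_2-z_2)\big)
$$

belongs to $\Theta$, because $|\theta_2-z_2|\le A/R$. Therefore

$$
0\le T_{z_1}(w)=T_{z_1}(\theta_2)+T_{z_2}(w)-\langle z_1-z_2,w-\theta_2\rangle\le\frac M2|\theta_1-\theta_2|^2-\frac1{2M}|z_1-z_2|^2.
$$

Thus $|z_1-z_2|\le M|\theta_1-\theta_2|$, and $Z$ is the image of a subset of $G_0$ under an $M$-Lipschitz map. The outer measure of $G_0$ is therefore at least

$$
M^{-m}\operatorname{vol}(Z)=\Big(\frac{1-t}M\Big)^m\operatorname{vol}(\Theta)=\Big(1-\frac{B+A/r}{B+R}\Big)^m\operatorname{vol}(\Theta).\qquad∎
$$

## B Proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* By Lemma A.3, it suffices to prove the assertion for the losses $L_j$ and let $j\to\infty$. We may thus assume that $L$ is differentiable in its last argument. The function from Theorem A.1 is then $h_s(x,y)=L'(x,y,f_s(x))$, which is jointly measurable in $(s,x,y)$. Let $\mu_s$ be the corresponding representing measure.

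Apply Lemma A.2 to the triples indexed by $S_1$ and $S_2$, so that $a$ and $u$ become bounded random variables. By exchangeability, the last two terms in (A.3) have the same expectation. By Fubini's theorem and (A.1), their sum has expectation

$$
\mathbb E\,(k_{S_2}-k_{S_1})[\mu_{S_1},\mu_{S_1}]=\mathbb E\,\Gamma_{S_1}[\mu_{S_1},\mu_{S_1}]\le c^2\beta.
$$

Put $\bar a:=\operatorname{rms}(a)$ and $\bar u:=\operatorname{rms}(u)$. Inequality (A.2) and Minkowski's inequality give $\bar u\le\kappa\bar a+c\varepsilon$. Inequality (A.3) and the Cauchy–Schwarz inequality then give

$$
\bar a^2\le c\delta\bar u+c^2\beta\le c\kappa\delta\,\bar a+c^2(\delta\varepsilon+\beta).
$$

Hence $\bar a\le c\kappa\delta+c\sqrt{\delta\varepsilon+\beta}$. Inserting this into the bound on $\bar u$ proves the first inequality in (2.1). The second follows from $\sqrt{\delta\varepsilon+\beta}\le\sqrt{\delta\varepsilon}+\sqrt\beta$ and $2\kappa\sqrt{\delta\varepsilon}\le\kappa^2\delta+\varepsilon$. ∎

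*Proof of Corollary 2.2.* The first inequality is the Cauchy–Schwarz inequality. For the second, note that $\lambda^{(t)}\ge\tau$ and $k^{(t)}(x,x)\le\kappa^2$. The RKHS of $k^{(t)}$ is a continuous image of $H_1\times H_2$ (Aronszajn, 1950), so $k^{(t)}$ is admissible.

Let $\mathcal S:=\{0,1/N,\dots,1\}$, and let $(S_1,S_2)$ be uniform on the $2N$ ordered pairs of neighbors. Write $\delta_0$ for the left hand side of (2.2) and $\varepsilon_0:=\|k_1-k_2\|_\infty$. Then $\delta=\delta_0/N$ and $\varepsilon=\varepsilon_0/N$.

The drift vanishes at interior points of $\mathcal S$, because $k^{(t)}$ is affine in $t$. At the two endpoints, which have total probability $1/N$, it is bounded by $\varepsilon_0/N$. Thus $\beta\le\varepsilon_0/N^2$, and Theorem 2.1 yields

$$
\Big(\frac1N\sum_{j=1}^Nu_j^2\Big)^{1/2}\le\frac{|L|_1}{2\tau N}\Big(\kappa^2\delta_0+\varepsilon_0+\kappa\sqrt{(\delta_0+1)\varepsilon_0}\Big).
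$$

Multiply by $N$ and apply (2.2). ∎

In the following proofs we use that (K) implies

$$
\|k_w-k_\theta\|_\infty\le A|w-\theta|,\qquad\|k_w-k_\theta-\langle\nabla k_\theta,w-\theta\rangle\|_\infty\le\tfrac B2|w-\theta|^2. \tag{B.1}
$$

In particular, suppose that the kernels in Theorem 2.1 are $k_{\theta(s)}$ for a measurable map $\theta:\mathcal S\to\Theta$, and that $\zeta:=\theta(S_2)-\theta(S_1)$ is square integrable. Then

$$
\varepsilon\le A\operatorname{rms}(\zeta),\qquad\beta\le A\,\mathbb E\big|\mathbb E[\zeta\mid S_1]\big|+\tfrac B2\,\mathbb E|\zeta|^2. \tag{B.2}
$$

*Proof of Theorem 2.3.* Put $c:=|L|_1/(2\lambda_1)$ and $f_\theta:=f_{P_1,\lambda_1,k_\theta}$, and choose a representing measure $\mu_\theta$ for each $\theta$. With $J$ from Lemma A.4 for $(P_1,\lambda_1)$, define

$$
v(\theta):=c^{-2}J(k_\theta),\qquad\varphi(\theta):=-c^{-2}\iint\nabla k_\theta\,d\mu_\theta\,d\mu_\theta.
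$$

Since $\|\mu_\theta\|_{tv}\le c$, we have $|\varphi|\le A$. With $b$ as in (A.7), Lemma A.4 and (B.1) give

$$
0\le\|f_w-k_w\mu_\theta\|_{H_w}^2\le c^2\Big(b(\theta,w)+\tfrac B2|w-\theta|^2\Big)\qquad\text{for all }\theta,w\in\Theta. \tag{B.3}
$$

In particular, (A.7) holds.

Define $R$ by $B+R=m(B+A/r)/\eta$, so that $R>A/r$. By Lemma A.5 and Bernoulli's inequality, the closure $G$ of $G_0$ satisfies

$$
\operatorname{vol}(G)\ge(1-\eta/m)^m\operatorname{vol}(\Theta)\ge(1-\eta)\operatorname{vol}(\Theta).
$$

For $\theta\in G_0$ and $w\in\Theta$, we obtain from (B.1) and (B.3)

$$
\|f_w-f_\theta\|_\infty\le\kappa\|f_w-k_w\mu_\theta\|_{H_w}+\|(k_w-k_\theta)\mu_\theta\|_\infty\le c\Big(\kappa\sqrt{\tfrac{B+R}2}+A\Big)|w-\theta|=c\Lambda|w-\theta|.
$$

The map $\theta\mapsto f_\theta$ is continuous in the supremum norm by Corollary 2.2 with $N=1$, so this estimate extends to $\theta\in G$.

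Finally, use (A.4) and (2.2) to pass from $(P_1,\lambda_1,k_{\theta_2})$ to $(P_2,\lambda_2,k_{\theta_2})$. Since $c\le|L|_1/(2\tau)$, the triangle inequality gives (2.3). ∎

*Proof of Corollary 2.4.* Consider the family $(P_1,\lambda_1,k_s)_{s\in\Theta}$, for which $\delta=0$. Let $(S_1,S_2)$ be the pair $(\theta_1+\xi,\theta_2+\xi)$, swapped according to an independent fair coin. With $\rho_i:=\rho(\cdot-\theta_i)$, the density of $S_1$ is $(\rho_1+\rho_2)/2$, and

$$
\mathbb E[S_2-S_1\mid S_1=s]=(\theta_2-\theta_1)\,\frac{\rho_1(s)-\rho_2(s)}{\rho_1(s)+\rho_2(s)}.
$$

The expected norm of this vector is $\frac12|\theta_1-\theta_2|\int|\rho_1-\rho_2|\le|\theta_1-\theta_2|^2/\sigma$. Hence (B.2) gives

$$
\varepsilon\le A|\theta_1-\theta_2|,\qquad\beta\le(A/\sigma+B/2)|\theta_1-\theta_2|^2.
$$

The first inequality in (2.1) now bounds the effect of changing the kernel. The change from $(P_1,\lambda_1)$ to $(P_2,\lambda_2)$ is bounded by (A.4) and (2.2) for every value of $\xi$. ∎

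*Proof of Theorem 2.5.* The pair $(D,D')$ is exchangeable in $\mathcal S:=(\mathcal X\times\mathcal Y)^n$. The two empirical measures differ by at most $2/n$ in total variation, so (2.2) and (D) give $\delta\le(2+\gamma)/n$. For $\zeta:=\hat\theta(D')-\hat\theta(D)$, we have

$$
\mathbb E|\zeta|^2=\frac2n\sum_{i=1}^n\mathbb E|\Delta_i\hat\theta|^2\le\frac{2\gamma^2}{n^2},\qquad\mathbb E[\zeta\mid D]=-\frac1n\sum_{i=1}^n\Delta_i\hat\theta.
$$

By independence, the $\Delta_i$ are commuting orthogonal projections in $L_2$. Therefore

$$
\mathbb E\Big|\sum_i\Delta_i\hat\theta\Big|^2=\sum_{i,j}\mathbb E|\Delta_i\Delta_j\hat\theta|^2\le n\frac{\gamma^2}{n^2}+n^2\frac{\gamma^2}{n^3}=\frac{2\gamma^2}n.
$$

By (B.2), it follows that

$$
\varepsilon\le\frac{\sqrt2A\gamma}n,\qquad\beta\le\frac{\sqrt2A\gamma}{n^{3/2}}+\frac{B\gamma^2}{n^2}.
$$

Inserting the three estimates into the second bound in (2.1) proves the assertion. ∎

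*Proof of Proposition 2.6.* For $t\in[-1,1]$, let

$$
\Phi_t(x):=(x_1,\,x_2+tx_3)\in\mathbb R^2,\qquad\ell_t(x,x'):=\langle\Phi_t(x),\Phi_t(x')\rangle.
$$

Then $\ell_t(x,x)\le5$, $|\partial_t\ell_t|\le4$ and $|\partial_t^2\ell_t|\le2$. The RKHS of $\ell_t$ consists of the functions $\langle w,\Phi_t(\cdot)\rangle$ with $w\in\mathbb R^2$, and their norm is $|w|$.

Fix $\omega\in(0,1]$ and $t_0\in[0,1]$. We use observations of two types, with an arbitrary fourth input coordinate:

- Type 1 has input $(\omega,-t_0,1,*)$ and output $0$.
- Type 2 has input $(0,1,0,*)$ and output $1/\lambda$.

If these types have masses $\pi_1$ and $\pi_2=1-\pi_1$, and $s:=t-t_0$, then the SVM with kernel $\ell_t$ minimizes

$$
\pi_1|\omega w_1+sw_2|+\pi_2|1/\lambda-w_2|+\lambda|w|^2.
$$

Let $\alpha$ be the point of $[-\pi_1,\pi_1]$ nearest to $\pi_2s/(\omega^2+s^2)$. We claim that the minimizer is

$$
w=\frac1{2\lambda}\big(-\alpha\omega,\ \pi_2-\alpha s\big).
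$$

Indeed, $\alpha s\ge0$ gives $w_2<1/\lambda$. Moreover, $2\lambda(\omega w_1+sw_2)=\pi_2s-\alpha(\omega^2+s^2)$, so $\alpha$ is a subgradient of $\pi_1|\cdot|$ at $\omega w_1+sw_2$. Thus $\alpha(\omega,s)-\pi_2(0,1)+2\lambda w=0$ is a subgradient of the objective at $w$. At the point $e:=(1,0,0,0)$, the SVM therefore takes the value

$$
f(e)=-\frac{\alpha\omega}{2\lambda}. \tag{B.4}
$$

(i) Put $k_\theta:=\ell_{|\theta|^2}$. The chain rule gives (K) with $A=8$ and $B=16$. Choose $\pi_1=\pi_2=1/2$, $\omega^2:=\eta/(2m)$ and $t_0:=1-\eta/m$, and let

$$
W:=\{\theta:\ 1-4\eta/m\le|\theta|\le1-\eta/m\}.
$$

By convexity, $e^{-4\eta}\le1-\frac52\eta$ on $[0,1/4]$. The relative volume of $W$ is therefore

$$
(1-\eta/m)^m-(1-4\eta/m)^m\ge1-\eta-e^{-4\eta}>\eta.
$$

Given $\theta_1\in W$, let $\theta_2$ be a nearest point on the unit sphere, so that $|\theta_1-\theta_2|\le4\eta/m$.

At $\theta_1$ we have $s\le0$, hence $\alpha\le0$. At $\theta_2$ we have $s=2\omega^2$ and $s/(\omega^2+s^2)=2/(1+4\omega^2)\ge1$, hence $\alpha=1/2$. By (B.4), the two SVMs differ at $e$ by at least $\omega/(4\lambda)\ge\sqrt{\eta/m}/(6\lambda)$.

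(ii) Put $k_\theta:=\ell_\theta$, $t_0:=0$ and $\omega^2:=6/\sqrt n\le1$. Let both types have probability $1/2$, and let the fourth coordinate be an independent uniform sign. Write $t:=\hat\theta(D)$ and $t':=\hat\theta(D')$, and let $\pi_1,\pi_2$ be the relative frequencies of the types in $D$.

With probability $1/4$, the replaced observation keeps its type and changes its sign. Condition on this event. Then both samples have the same type frequencies, and $|t-t'|=2/n$. Each of $t,t'$ is still a mean of $n$ independent uniform signs, and the types in $D$ remain i.i.d. and independent of $(t,t')$.

By Chebyshev's inequality, $\max\{|t|,|t'|\}\le2/\sqrt n$ has conditional probability at least $1/2$, and $\pi_1\in[1/4,3/4]$ has conditional probability at least $1-4/n\ge8/9$. All three events thus occur together with probability at least $1/9$.

In that case, $\pi_2|t|/(\omega^2+t^2)\le1/4\le\pi_1$, so $\alpha=\pi_2t/(\omega^2+t^2)$. The same holds for $t'$. Furthermore, $t^2$, $t'^2$ and $|tt'|$ are at most $4/n\le\omega^2/9$. Hence (B.4) gives

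$$
|f_D(e)-f_{D'}(e)|=\frac{\pi_2\omega}{2\lambda}\cdot\frac{|t-t'|\,(\omega^2-tt')}{(\omega^2+t^2)(\omega^2+t'^2)}\ge\frac\omega{8\lambda}\cdot\frac2n\cdot\frac{18}{25\,\omega^2}=\frac9{50\sqrt6\,\lambda\,n^{3/4}}\ge\frac1{14\lambda\,n^{3/4}}.\qquad∎
$$

### B.2 Proof for Section 3

*Proof of Theorem 3.1.* The cells partition $\mathcal X$ up to a $P_1^X$-null set. It therefore suffices to show $\|g_1-g_2\|_{L_p(P_{1,C}^X)}\le M_C$ for each cell $C=U\cap V$. Abbreviate $(\lambda_1,k_1):=(\lambda_{1,U},k_{1,U})$ and $(\lambda_2,k_2):=(\lambda_{2,V},k_{2,V})$.

Comparing densities with respect to $P_1$ shows that

$$
\frac{P_{1,U}}{\lambda_1}\wedge\frac{P_{1,V}}{\lambda_2}=\frac{P_{1,C}}{\lambda_*},\qquad\text{where }\lambda_*:=\frac{\max\{\lambda_1P_1^X(U),\lambda_2P_1^X(V)\}}{P_1^X(C)}\ge\tau_C. \tag{B.5}
$$

Likewise, $P_{1,U}\wedge P_{1,V}$ has mass $q_C$, so $\|P_{1,U}-P_{1,V}\|_{tv}=2(1-q_C)$.

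On $C$, we pass from $g_1$ to $g_2$ through the SVMs of the triples

$$
(P_{1,U},\lambda_1,k_1)\to(P_{1,C},\lambda_*,k_1)\to(P_{1,C},\lambda_*,k_2)\to(P_{1,V},\lambda_2,k_2)\to(P_{2,V},\lambda_2,k_2).
$$

By (A.4), (B.5) and (2.2), the supremum norms of the first and the third difference add up to at most

$$
\frac{|L|_1\kappa_C^2}2\Big\|\frac{P_{1,U}}{\lambda_1}-\frac{P_{1,V}}{\lambda_2}\Big\|_{tv}\le\frac{|L|_1\kappa_C^2}{2\tau_C}\Big(2(1-q_C)+\frac{|\lambda_1-\lambda_2|}{\tau_C}\Big).
$$

By (A.5), the $L_p(P^X_{1,C})$-norm of the second difference is at most $\frac{|L|_1}{2\tau_C}(\varepsilon_C+\kappa_C\sqrt{\varepsilon_C})$. By (A.4), the supremum norm of the fourth is at most $\frac{|L|_1\kappa_{2,V}^2}{2\lambda_2}\|P_{1,V}-P_{2,V}\|_{tv}$. These bounds sum to $M_C$. ∎
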